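\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\de{{\rm d}}
\def\eps{\varepsilon}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}
\def\br{\boldsymbol{r}}
\def\bu{\boldsymbol{u}}
\def\be{\boldsymbol{e}}
\def\bX{\boldsymbol{X}}
\def\one{\boldsymbol{1}}
\def\mtt{\mathtt{m}}
\def\Ctt{\mathtt{C}}
\def\KK{\mathcal{K}}
\def\QQ{\mathcal{Q}}
\def\HH{\mathcal{H}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\sech}{sech}

\title{Mean field chaos in random dynamical systems: hyperbolic geometry of diverging trajectories and a sharp bound on the Lyapunov exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

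\begin{abstract}
We ask what shape is swept out by a small cloud of initial conditions in the high-dimensional Gaussian dynamical systems of Fournier and Urbani. We send the dimension to infinity first, then shrink the cloud and wait until it opens. Consider a pure model of degree $p\geq2$ with no field or magnetization, under a mild condition on the confining term. We prove that the cloud sweeps out a real hyperbolic space, and that two of its points at hyperbolic distance $d$ have overlap $C_0(\cosh d)^{-2/(p-1)}$. This gives in closed form the whole crossover from exponential divergence to decorrelation. For general models we prove that a limit shape exists and carries a hyperbolic metric, assuming that the one-replica mean field solution converges to a chaotic steady state and that the magnetization does not change sign. We also prove that in every chaotic steady state the mean field Lyapunov exponent satisfies $\Lambda\leq\pi/(2\tau_*)$, where $\tau_*$ is the exponential decay rate of the power spectrum. Equality holds exactly for paramagnetic pure models, which are also the only ones whose limit shape has the full hyperbolic symmetry. The bound covers the mean field theory of random recurrent networks with Lipschitz activation, where it had been observed numerically.
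\end{abstract}

\tableofcontents

\section{Introduction}
A chaotic flow stretches a small set of initial conditions until its size is comparable with that of the attractor. After this the set has to bend. Lyapunov exponents describe the stretching. The bending is a non-linear effect, and it can rarely be computed.

High-dimensional random systems offer a way to compute it. The shape of a set of configurations is determined by their scalar products, or overlaps, and Dynamical Mean Field Theory (DMFT) gives closed equations for overlaps. We use the models of Fournier and Urbani \cite{FU}, in which $N$ degrees of freedom are driven by independent Gaussian fields of covariance $f(\bx\cdot\by/N)$. A model is called \emph{pure} if $f$ is a monomial and \emph{mixed} otherwise. For quadratic $f$, it is found in \cite{FU} that the stationary correlation function has a $\sech^2$ profile and that the Schr\"odinger problem for the Maximal Lyapunov Exponent (MLE) is solved by Legendre functions. These are the special functions of hyperbolic geometry, which suggests the following question.
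\begin{quote}
\emph{What is the shape of the surface swept out by a cloud of diverging trajectories, and does it have more symmetry than the dynamics that produced it?}
\end{quote}

\paragraph*{Related Literature --}
The DMFT of chaotic networks and the Schr\"odinger problem for the MLE go back to Sompolinsky, Crisanti and Sommers (SCS) \cite{SCS}, see also \cite{CS,SGH}. For quadratic Gaussian models the MLE was computed in \cite{FPRU,FU}. The two-replica equations are solved in \cite{FU} in the linear regime, including the prefactor of the exponential growth, while the crossover to saturation is obtained numerically \cite{FU,FU2}. The recent theories of the full Lyapunov spectrum \cite{Clark,WD} also concern the linearized dynamics. Overlaps were used to follow the geometry of a curve through a deep random network in \cite{Poole}.

A link between Lyapunov exponents and exponential tails $e^{-\tau_*|\omega|}$ of power spectra was proposed by Sigeti \cite{Sigeti}. For quantum Hamiltonian systems at infinite temperature, Parker et al.\ \cite{Parker} bounded the growth rate of squared perturbations by $\pi/\tau_*$, and they conjectured the same bound for classical Hamiltonian systems. In our notation it reads $\Lambda\le\pi/(2\tau_*)$. Gu, Kitaev and Zhang \cite{GKZ} derived the quantum bound from the non-linear continuation of the Lyapunov mode, which they computed in the large-$q$ SYK model. The kernel $\QQ$ below is a classical counterpart of that object, and our formula for pure models has the form of the shock wave correlator of \cite{SS}. The work closest to our bound is that of Yadav, Shaidurov and Kadmon \cite{YSK}. For SCS networks they find $\Lambda<\pi/(2\tau_*)$ numerically, and analytically near the transition for smooth odd activations. They leave the general inequality open.

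\paragraph*{Our contribution --}
We take $N\to\infty$ before the long time limit, and the cloud has dimension $o(N)$ and is independent of the disorder.
\begin{itemize}
\item We solve the transient DMFT of pure models without field or magnetization. Under a mild condition on the confining term, it converges to a chaotic steady state (Theorem \ref{thm_pure}).
\item In every chaotic steady state we prove $\Lambda\le\pi/(2\tau_*)$, with equality exactly for paramagnetic pure models (Theorem \ref{thm_bound}). This establishes the inequality of \cite{YSK} for the mean field SCS model with any Lipschitz activation, throughout the chaotic phase.
\item Whenever the one-replica DMFT converges to a chaotic steady state, with a magnetization of constant sign, we prove that the cloud has a limit shape (Theorem \ref{thm_cloud}). Its intrinsic metric has constant negative curvature.
\item In the same setting, overlaps depend only on the hyperbolic distance $d$ if and only if the bound on $\Lambda$ is attained. They are then equal to $C_0(\cosh d)^{-2/(p-1)}$ (Theorem \ref{thm_rigid}).
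\end{itemize}
For mixed models, convergence to the steady state is an assumption. It is observed numerically in the examples of \cite{FU}, and we do not prove it. For the pure models of Theorem \ref{thm_pure} no such assumption is needed.

\paragraph*{Structure of the manuscript --}
Sec.~\ref{sec_models} defines the models and the cloud, and Sec.~\ref{sec_dmft} proves the mean field limit. Sec.~\ref{sec_steady} treats steady states, Sec.~\ref{sec_mle} the MLE and Sec.~\ref{sec_geo} the geometry of the cloud.

\section{Models}\label{sec_models}
\subsection{The dynamical system}
Write $\<\bx,\by\>=\bx\cdot\by/N$, $\|\bx\|^2=\<\bx,\bx\>$ and $\one=(1,\dots,1)\in\mathbb R^N$. The dynamics is
\begin{equation}\label{dyn}
\partial_t\bx=-\hat\mu(\|\bx\|^2)\,\bx+\br(\bx)+\big(J_0\<\bx,\one\>+h\big)\one ,
\end{equation}
where
\[
r_i(\bx)=\sum_{k=1}^{d_f}\frac{\sqrt{a_k}}{N^{k/2}}\sum_{j_1,\dots,j_k}J^{(k)}_{ij_1\dots j_k}x_{j_1}\cdots x_{j_k}
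\]
and the couplings are independent standard Gaussians. We take $a_k\ge0$, $a_{d_f}>0$ and $d_f\ge2$. The $r_i$ are then independent Gaussian fields of covariance $f(\<\bx,\by\>)$, with $f(z)=\sum_ka_kz^k$. The gain $g$ of \cite{FU} is absorbed into $f$, so their simplest model has $f(z)=g^2(g_1^2z+2g_2^2z^2)$. We assume that $\hat\mu$ is locally Lipschitz on $[0,\infty)$ and that $\hat\mu(z)/z^{(d_f-1)/2}\to\infty$ as $z\to\infty$.

The letter $K$ denotes constants that may change from line to line. An event has \emph{overwhelming probability} if its probability is at least $1-e^{-bN}$ for some $b>0$ and all large $N$.

\subsection{The cloud of initial conditions}
Fix a magnetization $\mtt$ and a squared norm $\Ctt$ with $\sigma^2=\Ctt-\mtt^2>0$. Let $\be_0,\dots,\be_n$ be deterministic, orthonormal for $\<\cdot,\cdot\>$ and orthogonal to $\one$, where $1\le n=o(N)$. For a unit vector $\bu$ in their span, $\bx^{\bu}(t)$ denotes the solution of Eq.~\eqref{dyn} started at $\mtt\one+\sigma\bu$. The cloud of size $\eps$ is given by
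\begin{equation}\label{cloud}
\bu_\eps(v)=\frac{\be_0+\eps\sum_{j=1}^nv_j\be_j}{\sqrt{1+\eps^2|v|^2}},\qquad v\in\mathbb R^n .
\end{equation}

\section{Dynamical mean field theory}\label{sec_dmft}
For two replicas with $\<\bu,\bu'\>=q$, the DMFT equations of \cite{FU} take the integral form
\begin{equation}\label{dmft}
\begin{split}
\partial_tm(t)&=(J_0-\mu(t))m(t)+h,\qquad m(0)=\mtt,\\
C_q(t,s)&=m(t)m(s)+q\sigma^2R(t,0)R(s,0)+\KK[f(C_q)](t,s).
\end{split}
\end{equation}
Here $C=C_1$ is the one-replica correlation function, $\mu(t)=\hat\mu(C(t,t))$, and
\[
R(t,t')=e^{-\int_{t'}^t\mu},\qquad
\KK[F](t,s)=\int_0^t\!\de t'\int_0^s\!\de s'\,R(t,t')R(s,s')F(t',s').
\]
We need these equations to hold uniformly over the cloud. The proof uses the standard technique of Gaussian conditioning \cite{Bolt}; see \cite{BDG} for the reciprocal case.

\begin{proposition}\label{prop_dmft}
Eqs.~\eqref{dmft} have a unique continuous solution on $[0,\infty)^2$. It is bounded and Lipschitz in $(t,s)$, uniformly in $q\in[-1,1]$, and $C$ is a positive semidefinite kernel. For all $\bar t,\delta>0$, with overwhelming probability,
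\[
\sup_{\bu,\bu'}\ \sup_{t,s\le\bar t}\big|\<\bx^{\bu}(t),\bx^{\bu'}(s)\>-C_{\<\bu,\bu'\>}(t,s)\big|\le\delta .
\]
\end{proposition}

\begin{proof}
By a net argument, with overwhelming probability each $J^{(k)}$ has Euclidean norm at most $K\sqrt N$ as a multilinear form. On this event $\|\br(\bx)\|\le K(1+\|\bx\|^{d_f})$, and $\br$ is Lipschitz on balls with constants independent of $N$. By the growth of $\hat\mu$, all our trajectories stay forever in a fixed ball and have bounded speed.

Fix $\bu_1,\bu_2$ and let $\bx_1,\bx_2$ be their trajectories. Run the Euler scheme for both up to time $\bar t$. List the resulting points as $\by_1,\dots,\by_M$, so that $\by_k$ is a function of $\br(\by_1),\dots,\br(\by_{k-1})$. Successive Gaussian regression gives
\[
\br(\by_k)=\sum_{j\le k}L_{kj}\bz_j,\qquad (LL^{\sf T})_{jk}=f(\<\by_j,\by_k\>),
\]
where $L$ is the Cholesky factor and the $\bz_j$ are independent standard Gaussian vectors. If a pivot vanishes, we set its column to zero and draw $\bz_j$ independently. With overwhelming probability the numbers $\<\bz_j,\bz_k\>-\delta_{jk}$, $\<\bz_j,\one\>$ and $\<\bz_j,\bu_\alpha\>$ are smaller than any prescribed constant. On the event above, $L$ is bounded and the Euler error tends to zero with the step, uniformly in $N$. Hence for any $\delta'>0$, with overwhelming probability, the quantities
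\[
\<\br(\bx_\alpha(t)),\br(\bx_\beta(s))\>-f(\<\bx_\alpha(t),\bx_\beta(s)\>),\qquad
\<\br(\bx_\alpha(t)),\one\>,\qquad \<\br(\bx_\alpha(t)),\bu_\beta\>
\]
are at most $\delta'$ in absolute value, for $t,s\le\bar t$ and $\alpha,\beta\in\{1,2\}$.

Define $R_\alpha$ from $\hat\mu(\|\bx_\alpha\|^2)$ as $R$ is defined from $\mu$. Variation of constants gives
\[
\bx_\alpha(t)=R_\alpha(t,0)(\mtt\one+\sigma\bu_\alpha)+\int_0^t\de t'\,R_\alpha(t,t')\big[\br(\bx_\alpha(t'))+(J_0\<\bx_\alpha(t'),\one\>+h)\one\big].
\]
Taking scalar products, we see that the empirical magnetizations and overlaps satisfy the integrated Eqs.~\eqref{dmft} up to $O(\delta')$, each replica carrying its own $R_\alpha$. Gronwall's inequality, applied first for $\alpha=\beta$ and then for $\alpha\neq\beta$, shows that any two such approximate solutions differ by $O(\delta')$. Letting $\delta'\to0$ gives existence, uniqueness, the stated properties of $C_q$, and the estimate for a fixed pair.

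Finally, up to time $\bar t$ the flow is Lipschitz in $\bu$ and $C_q$ is Lipschitz in $q$. A net of fixed mesh in the unit sphere of an $(n+1)$-dimensional space has $e^{o(N)}$ points, so a union bound gives the uniform statement.
\end{proof}

\section{Steady state dynamics}\label{sec_steady}
\subsection{Chaotic steady states}\label{sec_css}
Following \cite{SCS,FU}, a \emph{chaotic steady state} consists of numbers $\mu_\infty>0$ and $m_\infty$, and of an even, non-constant, positive semidefinite function $c$ that has a limit $C_\infty$ at infinity and solves
\begin{equation}\label{steady}
(\mu_\infty^2-\partial_\tau^2)c=f(c)+\mu_\infty^2m_\infty^2 .
\end{equation}
We put $C_0=c(0)$. We say that the dynamics \emph{lands} on this state if
\begin{equation}\label{lands}
\mu(t)\to\mu_\infty,\qquad m(t)\to m_\infty,\qquad C(t,s)-c(t-s)\to0\qquad\text{as }\min(t,s)\to\infty .
\end{equation}
This is the notion of chaotic phase used in \cite{FU}, with the convergence required to be uniform in $t-s$.

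In this subsection and in Sec.~\ref{sec_mle}, $f$ may be any power series $\sum_{k\ge0}a_kz^k$ with $a_k\geq0$ and $f'(C_0)<\infty$.

\paragraph{First integral --}
The limit $C_\infty$ is the spectral mass of $c$ at zero frequency, so $0\le C_\infty<C_0$. Put $\Delta=c-C_\infty$ and $\gamma^2=\mu_\infty^2-f'(C_\infty)$. The constant $C_\infty$ must solve Eq.~\eqref{steady}, and conservation of energy gives
\[
\Delta'^2=\gamma^2\Delta^2-2\int_0^\Delta\de z\,\big[f(C_\infty+z)-f(C_\infty)-f'(C_\infty)z\big].
\]
A zero of $\Delta$ would be a zero of $\Delta'$ and would force $\Delta\equiv0$, so $\Delta>0$. An affine $f$ admits no such decaying solution. Evaluating at $\tau=0$ therefore shows that $0<\gamma\le\mu_\infty$. In terms of $\ell=\log(\Delta/\Delta(0))$ we obtain
\begin{equation}\label{first}
\ell'^2=\gamma^2\big(1-G(\ell)\big),\qquad G(\ell)=\sum_{k\ge1}w_ke^{k\ell},\qquad
w_k=\frac{2f^{(k+1)}(C_\infty)\Delta(0)^k}{\gamma^2(k+2)!}\geq0 .
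\end{equation}
Since $\ell'(0)=0$, the $w_k$ sum to one. We write $\nu_j=\sum_kk^jw_k$ for their moments. A return to $\ell=0$ would make $c$ periodic, so $\ell'<0$ for $\tau>0$. Differentiating, with primes on $G$ denoting derivatives in $\ell$, we find
\begin{equation}\label{W}
\Delta''=\gamma^2\Delta\big(1-G-\tfrac12G'\big),\qquad
W(\tau)\equiv f'(c(\tau))=\mu_\infty^2+\gamma^2\big(G+\tfrac32G'+\tfrac12G''-1\big).
\end{equation}
In particular $\nu_2<\infty$.

\paragraph{Pure models --}
Let $f(z)=az^p$ with $p\ge2$, and $m_\infty=0$. Then $\gamma^2>0$ forces $C_\infty=0$, so that $\gamma=\mu_\infty$ and $w_{p-1}=1$. Eq.~\eqref{first} gives
\begin{equation}\label{pure}
c(\tau)=C_0\sech^\eta\Big(\frac{\mu_\infty\tau}{\eta}\Big),\qquad \eta=\frac2{p-1},\qquad
\mu_\infty=\mu_p(C_0),\qquad\mu_p(z)\equiv\sqrt{\frac{2a}{p+1}}\,z^{1/\eta}.
\end{equation}

\subsection{The transient of the pure models}
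\begin{theorem}\label{thm_pure}
Let $f(z)=az^p$ with $p\geq2$, let $h=\mtt=0$, and suppose that $\hat\mu-\mu_p$ vanishes on no interval. Then $C(t,t)$ has a limit $C_0\geq0$. If $C_0>0$, the dynamics lands on the state \eqref{pure}. If $\limsup_{z\to0}\hat\mu(z)/\mu_p(z)<1$, then $C_0>0$ for every $\Ctt>0$.
\end{theorem}

\begin{proof}
We reduce the two-time problem to one ODE. Let $U$ be the power series solution of $(zU')'=U^p$ with $U(0)=1$. Its coefficients are positive and bounded by those of the solution of $U'=U^p$, so it converges near zero. Continue $V(\theta)=U(e^\theta)$ as the maximal solution of $V''=e^\theta V^p$. It is increasing, and for $\theta\geq\theta_0$ it satisfies $V'^2\ge\frac{2e^{\theta_0}}{p+1}(V^{p+1}-V(\theta_0)^{p+1})$. Hence it blows up at a finite $\theta_*$. By l'H\^opital's rule, $V'^2/V^{p+1}\to2e^{\theta_*}/(p+1)$. Therefore, as $\zeta=\theta_*-\theta\to0$,
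\begin{equation}\label{blow}
V^{-1/\eta}\sim\frac\zeta\eta\sqrt{\frac{2e^{\theta_*}}{p+1}},\qquad \frac{V'}V\sim\frac\eta\zeta .
\end{equation}

We have $m\equiv0$. Introduce the clock $\xi(t)=\sqrt{a\Ctt^{p-1}}\int_0^t\de t'R(t',0)^{p-1}$. In the variables $\xi=\xi(t)$ and $\xi'=\xi(s)$, Eq.~\eqref{dmft} says that $u=C/(\Ctt R(t,0)R(s,0))$ solves $\partial_\xi\partial_{\xi'}u=u^p$, with $u=1$ on the axes. So does $U(\xi\xi')$. Setting $\theta(t)=2\log\xi(t)$, we get
\begin{equation}\label{exact}
C(t,s)=\Ctt\,R(t,0)R(s,0)\,V\Big(\frac{\theta(t)+\theta(s)}2\Big).
\end{equation}
Since $C$ is bounded, $\theta(t)<\theta_*$ at all times. The squared norm $\rho(t)=C(t,t)>0$ satisfies
\[
\dot\theta=2\sqrt a\,e^{-\theta/2}(\rho/V)^{1/\eta},\qquad \dot\rho/\rho=\dot\theta\,V'/V-2\hat\mu(\rho).
\]
If $\int^\infty\mu_p(\rho)\,\de t<\infty$, then $\rho\to0$ because $\rho$ is Lipschitz. Otherwise $\theta\to\theta_*$, and Eq.~\eqref{blow} gives
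\begin{equation}\label{radial}
\dot\zeta/\zeta=-\frac2\eta\mu_p(\rho)(1+o(1)),\qquad
\dot\rho/\rho=2\mu_p(\rho)(1+o(1))-2\hat\mu(\rho).
\end{equation}
At late times, a level $z>0$ with $\hat\mu(z)\ne\mu_p(z)$ can be crossed in only one direction. Such levels are dense, so $\rho$ converges to some $C_0$.

If $C_0>0$, Eq.~\eqref{radial} forces $\hat\mu(C_0)=\mu_p(C_0)=\mu_\infty$. By Eqs.~\eqref{blow} and \eqref{exact}, as $\min(t,s)\to\infty$,
\[
\frac{C(t,s)}{\sqrt{\rho(t)\rho(s)}}\sim\Big(\frac{2\sqrt{\zeta(t)\zeta(s)}}{\zeta(t)+\zeta(s)}\Big)^\eta
=\sech^\eta\Big(\frac{\mu_\infty+o(1)}{\eta}(t-s)\Big).
\]
This is Eq.~\eqref{lands}.

Finally, suppose that $\rho\to0$ and that the condition at $z=0$ holds. If $\int^\infty\mu_p(\rho)\,\de t=\infty$, then Eq.~\eqref{radial} makes $\rho$ eventually increasing. If the integral is finite, then $\rho\ge\Ctt R(t,0)^2$ is bounded away from zero. Both cases are contradictory.
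\end{proof}

All the conditions hold for $p=2$ and $\hat\mu(z)=z$. This proves the numerical finding of \cite{FU} that this model reaches the chaotic state for every $g>0$. They also hold for the double-well model with coexisting attractors studied there.

\section{Maximum Lyapunov exponent}\label{sec_mle}
As in \cite{SCS,FU}, the MLE $\Lambda$ of a chaotic steady state is defined by
\[
\mu_\infty+\Lambda=\sqrt{\sup{\rm spec}\,\HH},\qquad \HH=\partial_\tau^2+W(\tau)\quad\text{on }L^2(\mathbb R).
\]
The normalized power spectrum is the even probability measure $S$ with $\Delta(\tau)/\Delta(0)=\int e^{i\omega\tau}S(\de\omega)$. Its moments and its decay rate are
\[
M_j=\int\omega^jS(\de\omega),\qquad \tau_*=\sup\Big\{y\geq0:\int e^{y|\omega|}S(\de\omega)<\infty\Big\}.
\]

\subsection{A sharp bound}
\begin{theorem}\label{thm_bound}
Let $f$ be as in Sec.~\ref{sec_css}. In every chaotic steady state,
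\begin{equation}\label{twosided}
\gamma^2\Big(\nu_1+\frac{\nu_1^2}4\Big)\le\Lambda(\Lambda+2\mu_\infty)\le\gamma^2\Big(\nu_1+\frac{\nu_2}4\Big)=\frac12\Big(M_2+\frac{M_4}{M_2}\Big).
\end{equation}
Moreover $\Lambda>0$ and $\Lambda\tau_*\le\pi/2$. Equality holds in the last bound if and only if $f$ is a monomial and $m_\infty=0$. In that case $\Lambda=(p-1)\mu_\infty/2$, where $p$ is the degree of $f$.
\end{theorem}

\begin{proof}
\emph{The Schr\"odinger problem.} We use a trial function in the manner of Barta \cite{Barta}. For $\tau>0$ put
\[
P=1-G=\sum_kw_k(1-e^{k\ell}),\qquad P_1=\nu_1-G'=\sum_kkw_k(1-e^{k\ell}).
\]
Since $\ell<0$, the sequence $1-e^{k\ell}$ increases with $k$, while $(1-e^{k\ell})/k$ decreases. Chebyshev's association inequality, for the weights $w_k$ and $kw_k/\nu_1$ respectively, gives
\begin{equation}\label{cheb}
\nu_1\le P_1/P\le\nu_2/\nu_1 .
\end{equation}
Let $\beta$ be the odd function equal to $\gamma\sqrt P\,(1+P_1/(2P))$ for $\tau>0$. It is bounded and continuous, with a positive limit at $+\infty$. From $\ell'=-\gamma\sqrt P$ we get
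\[
\beta'=\gamma^2\Big(\frac{G'+G''}2-\frac{P_1G'}{4P}\Big),\qquad \beta^2=\gamma^2\Big(P+P_1+\frac{P_1^2}{4P}\Big).
\]
In particular $\beta$ is Lipschitz. Using Eq.~\eqref{W}, $P+G=1$ and $P_1+G'=\nu_1$, we find
\[
\mathcal E\equiv W-\mu_\infty^2+\beta^2-\beta'=\gamma^2\Big(\nu_1+\frac{\nu_1P_1}{4P}\Big).
\]
For $\varphi\in H^1(\mathbb R)$, integration by parts gives
\[
\int\big[(W-\mu_\infty^2)\varphi^2-\varphi'^2\big]=\int\mathcal E\varphi^2-\int(\varphi'+\beta\varphi)^2 .
\]
The last integral vanishes for $\varphi=\exp(-\int_0^\tau\beta)\in H^1$. Hence $\inf\mathcal E\le\Lambda(\Lambda+2\mu_\infty)\le\sup\mathcal E$, and Eq.~\eqref{cheb} gives both inequalities in Eq.~\eqref{twosided}. The identity follows from $M_2=\gamma^2\nu_1/2$ and $M_4/M_2=W(0)-\mu_\infty^2=\gamma^2(3\nu_1+\nu_2)/2$, where we used $\Delta'''=(\mu_\infty^2-W)\Delta'$.

Put $\bar\Lambda=\gamma\sqrt{\nu_2}/2$. Since $\gamma\le\mu_\infty$ and $\nu_1\le\sqrt{\nu_2}$, the upper bound is at most $\bar\Lambda(\bar\Lambda+2\mu_\infty)$. Thus $\Lambda\le\bar\Lambda$, and the inequality is strict unless $\gamma=\mu_\infty$ and $\nu_2=\nu_1^2$.

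\emph{The tail of the spectrum.} We show that $\bar\Lambda\tau_*\le\pi/2$. By Eq.~\eqref{W}, we have the identity of positive measures
\[
(\gamma^2+\omega^2)S=\gamma^2\sum_k(1+k/2)\,w_k\,S^{*(k+1)}.
\]
For $0\le y<\tau_*$, the function $\hat S(y)=\int e^{y\omega}S(\de\omega)$ therefore solves $\hat S''+\gamma^2\hat S=\gamma^2\sum_k(1+k/2)w_k\hat S^{k+1}$. It is strictly increasing, with $\hat S(0)=1$ and $\hat S'(0)=0$. Integrating once gives $(\log\hat S)'=\gamma\sqrt{G(\log\hat S)-1}$. This is the imaginary time of flight relation also used in \cite{YSK}. It yields
\[
\gamma\tau_*\le\int_0^\infty\frac{\de\ell}{\sqrt{G(\ell)-1}}
=\frac1{\sqrt{\nu_2}}\int_0^\infty\de\ell\,\Big(\sum_k\frac{k^2w_k}{\nu_2}\,\frac{e^{k\ell}-1}{k^2}\Big)^{-1/2}\le\frac\pi{\sqrt{\nu_2}} .
\]
The integrand is read as zero where $G=\infty$. The last step is Jensen's inequality for $x\mapsto x^{-1/2}$, together with $\int_0^\infty k\,\de\ell/\sqrt{e^{k\ell}-1}=\pi$ for every $k$.

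\emph{Equality.} If $\Lambda\tau_*=\pi/2$, then $\Lambda=\bar\Lambda$. The condition $\gamma=\mu_\infty$ means $f'(C_\infty)=0$, so $C_\infty=a_1=0$. Eq.~\eqref{steady} at infinity then gives $a_0=m_\infty=0$. The condition $\nu_2=\nu_1^2$ means that only one $w_k$ is non-zero, so $f$ is a monomial.

Conversely, for the state \eqref{pure} the two bounds in Eq.~\eqref{twosided} coincide and give $\Lambda=\mu_\infty/\eta$. The Fourier transform of $\sech^\eta(\Lambda\tau)$ is proportional to $|\Gamma(\frac\eta2+\frac{i\omega}{2\Lambda})|^2$, so $\tau_*=\pi/(2\Lambda)$.
\end{proof}

\subsection{Two examples}
\paragraph{The simplest model --}
For quadratic $f$ we have $\nu_1=\nu_2=1$, and Eq.~\eqref{twosided} gives $\Lambda=(\mu_\infty^2+5\gamma^2/4)^{1/2}-\mu_\infty$. This is the formula of \cite{FPRU,FU}. Here $\tau_*=\pi/\gamma$, and the bound is attained exactly when $g_1=m_\infty=0$.

\paragraph{Random recurrent networks --}
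Consider the SCS network with gain $g$ and Lipschitz activation $\phi$. Its stationary DMFT is Eq.~\eqref{steady} with $\mu_\infty=1$, $m_\infty=0$ and, by Mehler's formula, $f(z)=g^2\sum_k\phi_k^2(z/C_0)^k$. The $\phi_k$ are the coefficients of $\phi(\sqrt{C_0}\,\cdot)$ in the orthonormal Hermite basis. The Lipschitz condition gives $f'(C_0)<\infty$, and it prevents $\phi$ from being a polynomial of degree at least two. Hence $\Lambda\tau_*<\pi/2$ in every chaotic steady state, which is the inequality observed in \cite{YSK}. When the spectrum has no exponential tail, as for $\phi=\tanh$ \cite{YSK}, Eq.~\eqref{twosided} still bounds $\Lambda$ in terms of two spectral moments.

\section{Geometry of diverging trajectories}\label{sec_geo}
We return to polynomial $f$ and write $T=t+s$, $\tau=t-s$ and $\kappa=\mu_\infty+\Lambda$. At infinity $W\to\mu_\infty^2-\gamma^2<\kappa^2$. Therefore $\kappa^2$ is a simple isolated eigenvalue of $\HH$, and its eigenfunction $\psi$ is even, positive and exponentially decaying. We normalize it by $\psi(0)=|c''(0)|/\Lambda^2$.

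\subsection{The limit shape}
\begin{theorem}\label{thm_cloud}
Suppose that the dynamics lands on a chaotic steady state and that $m(t)$ does not change sign. There are times $t_\eps\sim\Lambda^{-1}\log(1/\eps)$, and a continuous function $\QQ$ determined by $f$ and the steady state, with the following property. Put
\[
\bX_\eps(t,v)=\bx^{\bu_\eps(v)}(t_\eps+t).
\]
For all $L,\delta>0$ and every sufficiently small $\eps>0$, with overwhelming probability,
\begin{equation}\label{limit}
\sup_{|t|,|s|,|v|,|v'|\le L}\Big|\<\bX_\eps(t,v),\bX_\eps(s,v')\>-\QQ\big(\tfrac12|v-v'|^2e^{\Lambda T},\tau\big)\Big|\le\delta .
\end{equation}
As $y\to0$, we have $\QQ(y,\tau)=c(\tau)-y\psi(\tau)+O(y^2)$ locally uniformly in $\tau$. As $y\to\infty$, $\QQ(y,\tau)$ decreases to $C_\infty$.
\end{theorem}

The sign condition is automatic when $\mtt h\ge0$. Its role is to ensure that
\begin{equation}\label{order}
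0\le C_q\le C_{q'}\qquad\text{for }0\le q\le q'\le1 .
\end{equation}
Indeed, by Eq.~\eqref{dmft} the negative part $F$ of $C_q$ satisfies $F\le K\,\KK[F]$, so it vanishes. The same argument then applies to $C_{q'}-C_q$.

We prove the theorem in three steps, keeping its assumptions throughout.

\paragraph{The linear regime --}
Let $B=f'(C)\ge0$, and let $D$ solve
\[
D=\sigma^2R(t,0)R(s,0)+\KK[BD].
\]
By Schur's product theorem, every term of the Neumann series of $D$ is a positive semidefinite kernel. Hence $D(t,s)^2\le D(t,t)D(s,s)$. The next lemma extends the asymptotics found in \cite{FU} to a background that is only asymptotically stationary.

\begin{lemma}\label{lem_lin}
As $t_0\to\infty$, $D(t_0+t,t_0+s)/D(t_0,t_0)\to e^{\Lambda T}\psi(\tau)/\psi(0)$ locally uniformly.
\end{lemma}

\begin{proof}
The function $E=D/(\sigma^2R(t,0)R(s,0))$ solves $E=1+\int_0^t\int_0^sBE$. It is non-decreasing in $t$ and in $s$, and $1\le E\le e^{K\sqrt{ts}}$. Extend it by zero outside the quadrant and regard it as a function $E(T)\in L^2(\de\tau)$. Then
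\[
(\partial_T^2-\HH)E=F+2\delta(T)\delta(\tau),\qquad F=(B-W)E .
\]
Let $A(T)=\int\psi E\,\de\tau$, which is bounded away from zero for $T\ge1$. Where $\min(t,s)\ge\sqrt T$, we have $B-W=o(1)$ by Eq.~\eqref{lands}. Elsewhere $E\le e^{KT^{3/4}}$ and $|\tau|\ge T-2\sqrt T$, so $\psi$ is exponentially small in $T$. Consequently
\begin{equation}\label{Fbound}
\|F\|_{L^2}\le o(1)\|E\|_{L^2}+e^{o(T)},\qquad \int\psi|F|\,\de\tau=o(A).
\end{equation}
Thus $A''=(\kappa^2+o(1))A$. In particular $A'$ is eventually positive, and the equation $(A'/A)'=\kappa^2+o(1)-(A'/A)^2$ gives $A'/A\to\kappa$.

On the orthogonal complement of $\psi$, the spectrum of $\HH$ lies below $\kappa_1^2$ for some $0<\kappa_1<\kappa$. By the spectral theorem, the propagator $\sinh(T\sqrt\HH)/\sqrt\HH$ restricted to this complement has norm at most $Ke^{\kappa_1T}$ from $H^{-1}$ to $L^2$. Since $\delta(\tau)\in H^{-1}$, Duhamel's formula gives
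\[
\|E^\perp(T)\|_{L^2}\le Ke^{\kappa_1T}+K\int_0^T\de T'\,e^{\kappa_1(T-T')}\|F(T')\|_{L^2}.
\]
Put $\Theta=\|E^\perp\|_{L^2}/A$. Using Eq.~\eqref{Fbound} and $A'/A\to\kappa$, we obtain
\[
\Theta(T)\le o(1)+\int_1^T\de T'\,e^{-(\kappa-\kappa_1)(T-T')/2}\,b(T')\big(1+\Theta(T')\big)
\]
for a bounded function $b$ that tends to zero. It follows that $\Theta$ is bounded, and then that $\Theta\to0$.

Therefore $E(2t_0+T,\tau)/A(2t_0)\to e^{\kappa T}\psi(\tau)/\|\psi\|_{L^2}^2$ in $L^2_{\rm loc}(\mathbb R^2)$. By monotonicity, each value of $E$ lies between its averages over two small squares of the $(t,s)$ plane that meet at that point. So the convergence is locally uniform. We conclude using $R(t_0+t,0)/R(t_0,0)\to e^{-\mu_\infty t}$.
\end{proof}

Fix $\lambda=3\Lambda/2$. The lemma gives $\log D(t,t)\sim2\Lambda t$, and $D(t,t)\le Ke^{\lambda(t-t_1)}D(t_1,t_1)$ for $t\le t_1$. Hence
\begin{equation}\label{back}
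D(t,s)^2\le Ke^{\lambda(T-2t_1)}D(t_1,t_1)^2\qquad\text{for }0\le t,s\le t_1 .
\end{equation}

\paragraph{A comparison principle --}
Define the stationary operators
\[
\KK_\delta[F](t,s)=\int_{-\infty}^t\!\de t'\int_{-\infty}^s\!\de s'\,e^{-(\mu_\infty-\delta)(t-t'+s-s')}F(t',s').
\]

\begin{lemma}\label{lem_comp}
Let $Y$ be continuous and non-negative.
\begin{itemize}
\item[(a)] If $Y\le\KK[BY+e^{\lambda T}]$ on $[0,t_1]^2$, then $Y\le Ke^{\lambda T}$ there, with $K$ independent of $t_1$.
\item[(b)] If $Y\le\KK_0[WY]$ and $Y=O(e^{\lambda T})$ on $(-\infty,L]^2$, then $Y=0$ there.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\kappa_2=\mu_\infty+\lambda>\kappa$ and $\chi=1+M\psi$. For large $M$, the function
\[
(\kappa_2^2-\HH)\chi=\kappa_2^2-W+M(\kappa_2^2-\kappa^2)\psi
\]
is bounded below by a positive constant. Since $W$ and $\chi$ are bounded, there are $0<\delta<\mu_\infty$ and $0<\vartheta<1$ such that $(W+\delta)\chi\le\vartheta\,((\kappa_2-\delta)^2-\partial_\tau^2)\chi$. For bounded $\varphi$ we have $\KK_\delta[e^{\lambda T}\varphi(\tau)]=e^{\lambda T}((\kappa_2-\delta)^2-\partial_\tau^2)^{-1}\varphi$. Therefore
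\begin{equation}\label{super}
\KK_\delta\big[(W+\delta)e^{\lambda T}\chi\big]\le\vartheta\,e^{\lambda T}\chi .
\end{equation}
In both cases let $\Theta=\sup Y/(e^{\lambda T}\chi)<\infty$. In case (b), Eq.~\eqref{super} gives $\Theta\le\vartheta\Theta$, so $Y=0$.

In case (a), choose $t_*$ such that $\mu(t)\ge\mu_\infty-\delta$ and $B\le W+\delta$ for $t,s\ge t_*$. For all $t\geq t'\geq0$ we have $R(t,t')\le Ke^{-(\mu_\infty-\delta)(t-t')}$, so $\KK[e^{\lambda T}]\le Ke^{\lambda T}$. The function $\bar Y(s)=\max_{t\le t_1}e^{-\lambda t}Y(t,s)$ satisfies $\bar Y(s)\le Ke^{\lambda s}+K\int_0^s\bar Y$. Gronwall's inequality gives $Y\le Ke^{\lambda T}$ on the strip $s\le t_*$, and likewise on the strip $t\le t_*$. These strips thus contribute at most $Ke^{\lambda T}$ to $\KK[BY]$. By Eq.~\eqref{super}, the rest contributes at most $\vartheta\Theta e^{\lambda T}\chi$. Hence $\Theta\le K+\vartheta\Theta$.
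\end{proof}

\paragraph{The non-linear regime --}
We can now follow the overlap through saturation.

\begin{proof}[Proof of Theorem \ref{thm_cloud}]
Let $t_\eps$ be the first time at which $\eps^2D(t,t)=\psi(0)$. By Lemma \ref{lem_lin}, $t_\eps\sim\Lambda^{-1}\log(1/\eps)$. Take $q=1-\eps^2y$, with $y\geq0$ in a bounded set. Put $Z=C-C_q\geq0$ and $Y=\eps^2yD-Z$. Subtracting the equations gives
\[
Y=\KK[BY+\mathcal N],\qquad \mathcal N=f(C-Z)-f(C)+f'(C)Z .
\]
By Eq.~\eqref{order} and the convexity of $f$ on $[0,\infty)$, we have $0\le\mathcal N\le KZ^2$. Thus $Y\ge0$, which means $Z\le\eps^2yD$. Eq.~\eqref{back} with $t_1=t_\eps+L$ then gives $\mathcal N\le K_Ly^2e^{\lambda(T-2t_\eps)}$. By Lemma \ref{lem_comp}(a),
\begin{equation}\label{second}
0\le C_q-C+\eps^2yD\le K_Ly^2e^{\lambda(T-2t_\eps)}\qquad\text{on }[0,t_\eps+L]^2 .
\end{equation}

The functions $C_q(t_\eps+t,t_\eps+s)$ are uniformly bounded and uniformly Lipschitz. Let $Q$ be a locally uniform limit along a sequence $\eps\to0$, $y_\eps\to y$. Dominated convergence in Eq.~\eqref{dmft}, together with Eq.~\eqref{second} and Lemma \ref{lem_lin}, shows that
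\begin{equation}\label{eternal}
\begin{gathered}
Q=m_\infty^2+\KK_0[f(Q)],\qquad 0\le Q\le c(\tau),\\
|Q-c(\tau)+ye^{\Lambda T}\psi(\tau)|\le K_Ly^2e^{\lambda T}\quad\text{on }(-\infty,L]^2,\text{ for every }L .
\end{gathered}
\end{equation}
Two solutions of this problem satisfy $|Q-Q'|\le\KK_0[W|Q-Q'|]$ and $|Q-Q'|=O(e^{\lambda T})$. By Lemma \ref{lem_comp}(b) they coincide. Call the solution $Q_y$. Since the sequence was arbitrary, the convergence is locally uniform in $(y,t,s)$ and the limit is continuous.

Uniqueness also gives $Q_y(t+t',s+t')=Q_{ye^{2\Lambda t'}}(t,s)$. Therefore $Q_y(t,s)=\QQ(ye^{\Lambda T},\tau)$, where $\QQ(y,\tau)=Q_y(\tau/2,-\tau/2)$. By Eq.~\eqref{cloud},
\[
\<\bu_\eps(v),\bu_\eps(v')\>=1-\tfrac12\eps^2|v-v'|^2+O(\eps^4)
\]
uniformly in $n$ and in $|v|,|v'|\le L$. Proposition \ref{prop_dmft} now yields Eq.~\eqref{limit}. The expansion at small $y$ is part of Eq.~\eqref{eternal}.

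By Eq.~\eqref{order}, as $y\to\infty$ the function $\QQ(y,\cdot)$ decreases to an even function $\bar c$ with $0\le\bar c\le c$ and $\bar c(0)<C_0$. It satisfies $\bar c=m_\infty^2+\KK_0[f(\bar c)]$, and hence Eq.~\eqref{steady}. Its infimum $z\in[0,C_\infty]$ obeys $\mu_\infty^2z-f(z)\ge\mu_\infty^2m_\infty^2$. The left side is strictly increasing on $[0,C_\infty]$ and equality holds at $C_\infty$, so $z=C_\infty$. Thus $\bar c$ tends to $C_\infty$ at infinity and has the same first integral as $c$. The conditions $\bar c'(0)=0$ and $\bar c(0)<C_0$ then force $\bar c\equiv C_\infty$.
\end{proof}

\subsection{Hyperbolic geometry}
For fixed $n$, the kernel in Eq.~\eqref{limit} is a limit of Gram kernels. It therefore defines a surface $\bX(t,v)$ in a Hilbert space, uniquely up to isometry. The surface consists of trajectories defined for all $t\in\mathbb R$, and any two of them approach each other at rate $\Lambda$ as $t\to-\infty$. In this sense it is the part of the unstable manifold that the cloud explores.

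We have $\|\bX(t,v)-\bX(s,v')\|^2=2C_0-2\QQ$. The expansion of $\QQ$ at small $y$ gives the line element
\[
\frac{|c''(0)|}{\Lambda^2}\big(\Lambda^2\de t^2+e^{2\Lambda t}|\de v|^2\big)=\frac{|c''(0)|}{\Lambda^2}\,\frac{\de z^2+|\de v|^2}{z^2},\qquad z=e^{-\Lambda t}.
\]
Intrinsically, the surface is thus the hyperbolic upper half-space $\mathbb H^{n+1}$, with curvature $-\Lambda^2/|c''(0)|$. The trajectories are its vertical geodesics, as in the classical geodesic flow on a hyperbolic manifold. In units of the curvature radius, the distance $d$ between $(t,v)$ and $(s,v')$ is given by
\begin{equation}\label{dist}
\cosh d=\cosh(\Lambda\tau)+\tfrac12|v-v'|^2e^{\Lambda T}.
\end{equation}

This metric reflects only the uniform stretching. The bending is described by the overlaps of distant points. By Eq.~\eqref{limit}, these are invariant under the hyperbolic isometries that preserve the direction of the flow. Eq.~\eqref{dyn} gives no evident reason for invariance under the other isometries, which mix $t$ with $v$.

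\begin{theorem}\label{thm_rigid}
Under the assumptions of Theorem \ref{thm_cloud}, the following are equivalent:
\begin{itemize}
\item[(i)] the overlap $\<\bX(t,v),\bX(s,v')\>$ is a function of $d$ alone;
\item[(ii)] $\Lambda=\pi/(2\tau_*)$;
\item[(iii)] $f(z)=az^p$ for some $p\geq2$, and $m_\infty=0$.
\end{itemize}
When they hold,
\begin{equation}\label{main}
\<\bX(t,v),\bX(s,v')\>=C_0\,(\cosh d)^{-2/(p-1)} .
\end{equation}
In particular, Eqs.~\eqref{limit} and \eqref{main} hold for every model of Theorem \ref{thm_pure} with $C_0>0$.
\end{theorem}

\begin{proof}
Theorem \ref{thm_bound} gives (ii)$\Leftrightarrow$(iii). For the rest, put $\eta=\mu_\infty/\Lambda$, $Y=ye^{\Lambda T}$ and $x=\cosh(\Lambda\tau)+Y$. For bounded smooth $Q$, the integral equation in Eq.~\eqref{eternal} is equivalent to
\[
\mathcal LQ=f(Q)+\mu_\infty^2m_\infty^2,\qquad\mathcal L=(\partial_T+\mu_\infty)^2-\partial_\tau^2 .
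\]
For a function $\Phi$ of $x$, the chain rule gives
\begin{equation}\label{chain}
\Lambda^{-2}\mathcal L\Phi=2Y\big[x\Phi''+(1+\eta)\Phi'\big]+\big[(1-x^2)\Phi''-x\Phi'+\eta^2\Phi\big].
\end{equation}

Assume (i), so that $Q_y=\Phi(x)$. Setting $y=0$ gives $\Phi(\cosh\Lambda\tau)=c(\tau)$, so $\Phi$ is smooth for $x>1$. At fixed $x$, the variable $Y$ ranges over $(0,x-1)$ while $\mathcal L\Phi$ stays constant. The first bracket in Eq.~\eqref{chain} must therefore vanish. Hence $c=C_\infty+(C_0-C_\infty)\sech^\eta(\Lambda\tau)$, for which $\tau_*=\pi/(2\Lambda)$. This is (ii).

Assume (iii). Then $\eta=2/(p-1)$ and $c$ is given by Eq.~\eqref{pure}. For $\Phi=C_0x^{-\eta}$ the first bracket vanishes, and
\[
\mathcal L\Phi=\Lambda^2\eta(\eta+1)C_0\,x^{-\eta-2}=a\Phi^p,
\]
because $p\eta=\eta+2$ and $\Lambda^2\eta(\eta+1)=(p+1)\mu_\infty^2/2=aC_0^{p-1}$. Moreover $0\le\Phi\le c$, and
\[
\Phi=c-Y\eta C_0\sech^{\eta+1}(\Lambda\tau)+O(Y^2)
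\]
uniformly in $\tau$. Differentiating $\mathcal L\Phi=a\Phi^p$ in $y$ at $y=0$ shows that $\eta C_0\sech^{\eta+1}(\Lambda\tau)$ is an eigenfunction of $\HH$ with eigenvalue $\kappa^2$. Its value at zero is $|c''(0)|/\Lambda^2$, so it equals $\psi$. Thus $\Phi$ solves Eq.~\eqref{eternal}, and uniqueness gives $Q_y=\Phi$. With Eq.~\eqref{dist}, this proves Eq.~\eqref{main} and (i).
\end{proof}

The kernels $(\cosh d)^{-\eta}$ are classical examples of positive definite functions on hyperbolic space \cite{FH}. Here they arise from the dynamics. Every geodesic of the surface has exactly the same overlaps as a true trajectory, so the direction of the flow cannot be read off from the shape.

\paragraph{The simplest model --}
Take $\hat\mu(z)=z$, $f(z)=2g^2z^2$ and $h=\mtt=0$. For every $g>0$ and $\Ctt>0$ we get $C_0=4g^2/3$ and $\Lambda=2g^2/3$. The limiting squared distance between two replicas is
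\[
\|\bX(t,v)-\bX(t,v')\|^2=\frac{8g^2}3\left[1-\Big(1+\tfrac12|v-v'|^2e^{4g^2t/3}\Big)^{-2}\right].
\]
This single expression contains the exponential ramp, the plateau and the crossover between them.

\section{Conclusions}
In a paramagnetic pure model that reaches its chaotic state, a small cloud of trajectories sweeps out a hyperbolic space, and all isometries of this space preserve the overlaps. The same models are the only ones that attain the bound $\Lambda\le\pi/(2\tau_*)$. For the pure quadratic model, the $\sech^2$ correlation function and the $\sech^3$ ground state of \cite{FU} are the first two Taylor coefficients in $|v-v'|^2$ of the invariant kernel \eqref{main}.

Two questions remain open. For mixed models, one would like conditions on $f$ and $\hat\mu$ that guarantee Eq.~\eqref{lands}. Also, a cloud of dimension $o(N)$ chosen independently of the disorder sees only the maximal exponent. A cloud of dimension proportional to $N$ should feel the whole Lyapunov spectrum, and its shape is not described by our results.

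\end{document}
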